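\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GOOD}{\text{GOOD}}
\newcommand{\algo}{\textsc{FewSwitch}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{\bf One Switch per Change:\\ The Price of Harmless Changes in Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-stationary $K$-armed bandit problem with horizon $N$, one can achieve $\widetilde O(\sqrt{K(S+1)N})$ dynamic regret, where $S$ counts the changes of the optimal arm. The total number $M$ of changes in the rewards does not appear in this bound. We show that the learner has to pay for these changes anyway, with about one switch of arms for each. If it may switch $B$ times, then for $M\ge1$ its minimax dynamic regret is, up to logarithmic factors,
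\[
\min\Big\{N,\ \sqrt{K(S+1)N(1+M/B)}+K(S+1)N/B\Big\}.
\]
The terms involving $B$ are unavoidable even for deterministic rewards in $\{0,1\}$. In our main example all arms turn on and off together, except that the optimal arm occasionally turns on one round early. The matching upper bound is attained without knowing $S$ or $M$. It also holds when $M$ counts only the changes of the optimal mean reward, so changes to suboptimal arms cost neither regret nor switches.
\end{abstract}

\section{Introduction}

In the multi-armed bandit problem, a learner picks one of $K$ arms in each of $N$ rounds and sees only the reward of that arm. When the reward distributions vary over time, it is natural to compare the learner with an agent that always picks a currently optimal arm. The resulting shortfall is the dynamic regret.

If the distributions change $M$ times, a suitably tuned EXP3.S has dynamic regret $\widetilde O(\sqrt{K(M+1)N})$ \citep{ACFS}, and \citet{AGO} reach this rate without knowing $M$. \citet{AGL} argue that many changes are harmless: a suboptimal arm may move without becoming optimal, and the optimal arm may move without being overtaken. Their \textsc{ArmSwitch} algorithm has regret $\widetilde O(\sqrt{K(S+1)N})$, where $S\le M$ is the unknown number of changes of the optimal arm. \citet{SK} independently proved a bound that counts only significant changes, and \citet{Zhang} extended adaptation to $S$ to arbitrary comparator sequences against an oblivious adversary. Only logarithmic factors can be removed from the rate itself.

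\textsc{ArmSwitch} protects itself from harmless changes by drawing a fresh random arm in every round, so it may switch arms $\Omega(N)$ times. We ask how far this can be improved. The answer is known at the two ends of the range of $M$. In stationary problems, $O(K\log\log N)$ switches suffice for near-optimal regret \citep{CDS,SX}. For arbitrary reward sequences, \citet{DDKP} show that a unit cost per switch raises the static regret to $\widetilde\Theta(K^{1/3}N^{2/3})$. \citet{AT} give the corresponding rate $\widetilde\Theta(N\sqrt{K/B})$ for a budget of $B$ switches, and \citet{Gan} finds the exact logarithmic factor for unit costs. \citet{RSC} design one algorithm for both regimes.

The hard sequences of \citet{DDKP} have a fixed optimal arm, but they change in every round. Running them for only $M$ rounds gives a lower bound of about $M\sqrt{K/B}$, which says nothing beyond $\sqrt{KN}$ once $B\ge M^2/N$. Stretching each round to $N/M$ rounds fails in the absence of noise, because a single switch inside a constant stretch reveals the gap between two arms exactly.

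In this paper we determine the minimax dynamic regret as a function of $K,N,S,M$ and $B$, up to logarithmic factors. It follows that the guarantee of \citet{AGL} takes
\[
\widetilde\Theta\big(M+\sqrt{K(S+1)N}\big)
\]
switches whenever it is nontrivial. With a unit cost per switch, the optimal total cost is $\widetilde\Theta\big(\sqrt{K(S+1)N}+(K(S+1)MN)^{1/3}\big)$, capped at $N$. Harmless changes are therefore free only until their number reaches the regret bound itself.

Our lower bound hides the optimal arm in the \emph{timing} of the changes. All arms jump from $0$ to $1$ at random times, and the optimal arm has a head start of a fraction of a round. By the time the learner has seen a jump, every arm has jumped, so reacting to it is useless. Most of what a switch can reveal comes from the small chance, about $M/N$, that it lands exactly on a jump. To keep long-run averages from revealing the head start, we let the jump times follow the multi-scale random walk of \citet{DDKP}, and we use their method of charging information to switches. Shifts common to all arms are also used by \citet{ZKAKH} to make best-arm identification harder, with unrestricted switching.

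The matching algorithm takes its episodes, its eliminations and its analysis through the last surviving arm from \citet{AGO} and \citet{AGL}. Its randomly scheduled replays follow \citet{SK}. Like \citet{Gan}, we compare arms across a switch made at a random time. The new ingredient is an unbiased comparison whose variance adapts to the unknown number of changes in the optimal mean. It allows the algorithm to vary the length of its probes while never exceeding a fixed rate of switching.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and use $\one\{\cdot\}$ for indicators. An interval is a set of consecutive integers. For a sequence $(x_j)$ and an interval $J$, let $x_J=\sum_{j\in J}x_j$. Logarithms are natural unless a base is shown, and $\lesssim$ and $\gtrsim$ hide universal positive constants.

\section{Problem setting}

There are $K\ge2$ arms and $N\ge2$ rounds, and the learner knows both numbers. An environment, fixed before play begins, consists of distributions $D_n(a)$ on $[0,1]$ with means $g_n(a)$. The rewards $Y_n(a)\sim D_n(a)$ are independent. In round $n$ the learner picks $A_n$ and observes $Y_n(A_n)$. Let $\mu_n=\max_a g_n(a)$ and $c_n(a)=\mu_n-g_n(a)$. The dynamic regret and the number of switches are
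\[
R_N=\sum_{n=1}^N c_n(A_n),\qquad W_N=\sum_{n=1}^{N-1}\one\{A_n\ne A_{n+1}\}.
\]

We count the changes of an environment in three ways. Let $S$ be the least number of changes in a sequence $a_1^*,\dots,a_N^*$ of optimal arms. Let $M$ be the number of $n$ with $D_n\ne D_{n+1}$, and let $M^\star$ be the number of $n$ with $\mu_n\ne\mu_{n+1}$. Both $S$ and $M^\star$ are at most $M$. We write $\cC(S,M)$ for the class of environments whose first two counts are at most $S$ and $M$. An environment is \emph{noiseless} if each $D_n(a)$ is a point mass at $0$ or $1$. Our aim is to show that the minimax regret over $\cC(S,M)$ with $B$ switches is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\Phi(S,M,B)=\min\left\{N,\ \sqrt{K(S+1)N\Big(1+\frac MB\Big)}+\frac{K(S+1)N}{B}\right\}.
\end{equation}

\section{Construction and algorithm}

We describe the hard example, then the algorithm, and then state the results.

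\subsection{The head-start environment}\label{sec:env}

The environment consists of $m$ periods of $h\ge16$ rounds each, and has a parameter $\delta\in(0,1/2]$. Put $d=\lfloor\log_2m\rfloor+1$ and $w=h/16$. For $i\in[m]$, let $p(i)$ be $i$ minus the largest power of two dividing $i$. Define
\[
X_0=0,\qquad X_i=X_{p(i)}+\xi_i,\qquad \zeta_i=\frac{h+1}2+X_i+U_i .
\]
Here $\xi_i$ is Gaussian with mean $0$ and variance $w^2/d$, and $U_i$ has the logistic distribution function $1/(1+e^{-z/w})$. An arm $\chi$ is drawn uniformly from $[K]$, and all these draws are independent. In round $t\in[h]$ of period $i$, arm $a$ pays
\begin{equation}\label{eq:env}
\one\big\{\zeta_i\le t+\delta\,\one\{a=\chi\}\big\}.
\end{equation}

Every realization is a noiseless environment in which $\chi$ is always optimal. The reward vector changes at most twice inside a period and once between periods, so there are at most $3m-1$ changes.

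\subsection{The \algo{} algorithm}

The algorithm takes a budget $B\in[1,N]$. Let $H$ be the least power of two that is at least $3N/B$, and set
\[
L=KH,\qquad T=\lfloor N/L\rfloor,\qquad \Lambda=8\log N,\qquad \cL=\{2^i: i\in\mathbb Z,\ 1/N\le 2^i\le H\}.
\]
The first $TL$ rounds form $T$ \emph{blocks}, each made of $K$ \emph{slots} of $H$ rounds. The algorithm makes no switch after the last block. If $T=0$, it plays one arm throughout.

\paragraph{Playing a block.}
At the start of block $j$ the algorithm has a nonempty set $\GOOD_j$ and a \emph{probe length} $\ell_j(a)\in\cL\cup\{0\}$ for each arm. It draws an \emph{incumbent} $I$ uniformly from $\GOOD_j$ and assigns the slots to the arms by a uniformly random bijection. For each arm $a$, it draws a round $\tau_a$ uniformly from the slot of $a$ and a number $\omega_a$ uniformly from $(0,1]$.

For $\ell\in\cL$, cut each slot into consecutive \emph{$\ell$-cells} of $\max\{1,\ell\}$ rounds. If $\omega_a\le\ell_j(a)$, the algorithm plays $a$ from round $\tau_a$ to the end of the $\ell_j(a)$-cell containing $\tau_a$. A length below one thus means a one-round probe made with that probability. In all other rounds the algorithm plays $I$.

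\paragraph{Episodes.}
Section~\ref{sec:compare} defines when an arm is \emph{beaten} on an interval of blocks. The blocks are grouped into episodes $s=1,2,\dots$, and $\GOOD_j$ contains the arms that have not been beaten on any interval of earlier blocks of the current episode. When no such arm remains, a new episode begins.

\paragraph{Replays.}
An interval $J\subseteq[T]$ is dyadic if it has the form $\{(i-1)2^k+1,\dots,i2^k\}$. A \emph{replay} is a pair $(J,z)$ in which $J$ is dyadic, $z\in[1,|J|]$ is a power of two, and $\ell_{J,z}:=|J|/z^2\le H$. Note that $\ell_{J,z}\in\cL$. A launched replay runs until $J$ or the episode ends. In block $j$, an arm is \emph{active} in a running replay $(J,z)$ if it has not been beaten on any interval contained in $\{\min J,\dots,j-1\}$. Algorithm~\ref{alg:main} puts these parts together.

\begin{algorithm}[ht]
\caption{\algo{}}\label{alg:main}
\begin{algorithmic}[1]
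\STATE Draw an independent uniform $V_{J,z}\in[0,1]$ for every replay. Start episode $s=1$.
\FOR{$j=1,\dots,T$}
\STATE Launch each replay $(J,z)$ with $\min J=j$ and $V_{J,z}\le\rho_s z$, where $\rho_s=L\sqrt{s/(KN)}$.
\STATE For $a\in\GOOD_j$, set $\ell_j(a)=H$.
\STATE For $a\notin\GOOD_j$, let $\ell_j(a)$ be the largest $\ell_{J,z}$ of a running replay in which $a$ is active, or $0$ if there is none.
\STATE Play block $j$ and compare the arms on all intervals ending at $j$.
\STATE If every arm has been beaten within episode $s$, start episode $s+1$ at block $j+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of arms}\label{sec:compare}

We use a fixed-share forecaster \citep{HW}. Let $(f_t)$ be a Markov chain on $\{0,1/N,\dots,1\}$ that starts uniformly and, at each step, is redrawn uniformly with probability $1/N$. For $y_1,\dots,y_{t-1}\in[0,1]$, define
\[
\phi(y_1,\dots,y_{t-1})=\frac{\E\big[f_t\exp\big(-\frac12\sum_{i<t}(f_i-y_i)^2\big)\big]}{\E\big[\exp\big(-\frac12\sum_{i<t}(f_i-y_i)^2\big)\big]}\in[0,1].
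\]

To compare arm $a$ with the incumbent at time $\tau_a$, we run $\phi$ forwards over the incumbent's rewards and backwards over those of $a$. Let $\widehat b_a$ be $\phi$ applied to the rewards of $I$ in the slot of $a$ before round $\tau_a$. For $\ell\in\cL$ with $\ell\ge1$, let $y_1,\dots,y_\ell$ be the rewards of $a$ in the $\ell$-cell containing $\tau_a$, and let $u$ be the position of $\tau_a$ in that cell. Define
\begin{equation}\label{eq:Z}
\phi_t=\phi(y_\ell,y_{\ell-1},\dots,y_{t+1}),\qquad
\widehat g_u=\phi_u+\sum_{t=u}^{\ell}\frac{y_t-\phi_t}{t},\qquad
Z_j(a,\ell)=\widehat g_u-\widehat b_a .
\end{equation}
The sum is an importance-weighted correction, as in doubly robust estimation, which removes the bias of the forecast. For $\ell<1$, put $Z_j(a,\ell)=\ell^{-1}\one\{\omega_a\le\ell\}(Y_{\tau_a}(a)-\widehat b_a)$. These variables are defined for all $a$ and $\ell\in\cL$. Since cells are nested, the learner can compute $Z_j(a,\ell)$ whenever $\ell\le\ell_j(a)$.

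Let $\kappa=2500\Lambda^2$. Arm $a'$ \emph{beats} $a$ on an interval $J$ if there are $\ell\in\cL$ and an integer $y\in[1/\ell,2N]$ such that both arms have probe length at least $\ell$ throughout $J$ and
\begin{equation}\label{eq:test}
\sum_{j\in J}\big(G_j-G_j^2\big)>\Lambda,\qquad\text{where } G_j=\frac{Z_j(a',\ell)-Z_j(a,\ell)}{\kappa y}.
\end{equation}

\subsection{Regret with a limited number of switches}

The lower bound applies even to algorithms that know $S$ and $M$ and respect the budget only in expectation.

\begin{theorem}\label{thm:lower}
Let $0\le S\le M$, $1\le M<N$ and $B>0$, and put $M'=\min\{M,N/\log_2^2(2N)\}$. There is a prior on the noiseless environments in $\cC(S,M)$ under which every algorithm with $\E[W_N]\le B$ satisfies
\[
\E[R_N]\ge c\,\min\left\{N,\ \sqrt{\frac{K(S+1)NM'}{B}}+\frac{K(S+1)N}{B}\right\},
\]
where $c>0$ is universal. If Bernoulli rewards are allowed, the right-hand side can be replaced by $c\,\Phi(S,M',B)$.
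\end{theorem}

\begin{theorem}\label{thm:upper}
For every $B\in[1,N]$, \algo{} makes at most $B$ switches. In every environment it satisfies $\E[R_N]\lesssim\Phi(S,M^\star,B)\log^5N$.
\end{theorem}

Since $M^\star\le M$, the two theorems establish the rate \eqref{eq:rate}. They have the following consequences, proved in Appendix~\ref{app}.

\begin{corollary}\label{cor}
Let $S,M,M',c$ be as in Theorem~\ref{thm:lower}, and let $P=K(S+1)N$.
\begin{enumerate}
\item[(i)] Suppose that an algorithm has $\E[R_N]\le C\sqrt P<cN$ throughout $\cC(S,M)$. Then its worst-case expected number of switches over the noiseless environments in this class is at least $\max\{(c/C)^2M',\,(c/C)\sqrt P\}$. Conversely, \algo{} has regret $\widetilde O(\sqrt P)$ whenever $B\ge\min\{N,M^\star+\sqrt P\}$.
\item[(ii)] For every $\gamma>0$, the minimax value of $\E[R_N+\gamma W_N]$ over $\cC(S,M)$ is, up to logarithmic factors, $\min\{N,\ \sqrt{(1+\gamma)P}+(\gamma PM)^{1/3}\}$.
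\end{enumerate}
\end{corollary}

The cap on $M'$ cannot be dropped. Otherwise $K=2$, $S=0$ and $M=N-1$ would give a lower bound of order $N^{2/3}$ for unit switching costs, contradicting the $O((N/\log N)^{2/3})$ upper bound of \citet{Gan}.

The ties in \eqref{eq:env} are not essential. Replacing a reward $y$ of arm $a$ by a Bernoulli reward with mean $(1-\epsilon)y+\epsilon\one\{a=\chi\}$ makes the optimal arm unique. This moves the law of the interaction by at most $N\epsilon$ in total variation, and $\epsilon>0$ may be arbitrarily small.

\section{Analysis of the lower bound}

We first reduce the problem to environments with a single optimal arm, and then analyze the head-start environment.

\subsection{Useful lemmas}

Let $\alpha\ge0$ and let $b\ge1$ be an integer. A prior on environments with $N_0$ rounds is \emph{$(\alpha,b)$-hard} if each of its environments has an arm that is optimal in all rounds, and every algorithm satisfies
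\begin{equation}\label{eq:hard}
\E[R_{N_0}]\ge\alpha\left(\frac14-\frac{\E[W_{N_0}]}{b}\right).
\end{equation}
This inequality is linear in the algorithm, so it suffices to check it for deterministic algorithms. The \emph{truncation} of an algorithm follows it until it attempts switch number $b+1$, and never switches from then on. The two runs coincide unless $W_{N_0}>b$, which has probability at most $\E[W_{N_0}]/b$.

\begin{lemma}\label{lem:concat}
Let $qN_0\le N$ and $b\ge8B/q$. Take an $(\alpha,b)$-hard prior whose environments have at most $k$ changes. Concatenate $q$ independent draws from it, and keep the last distributions until round $N$. The result lies in $\cC(q-1,q(k+1)-1)$, and $\E[W_N]\le B$ implies $\E[R_N]\ge\alpha q/8$.
\end{lemma}
\begin{proof}
The counts are immediate. Each draw is independent of the history before it, so \eqref{eq:hard} applies to each of the $q$ segments. Summing gives $\E[R_N]\ge\alpha(q/4-B/b)\ge\alpha q/8$.
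\end{proof}

We use the standard change of measure. If $\P_0,\dots,\P_K$ are laws of a transcript and $Q_1,\dots,Q_K$ are $[0,1]$-valued functions of it, then Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:pinsker}
\frac1K\sum_{\chi=1}^K\E_\chi[Q_\chi]\ge\frac1K\sum_{\chi=1}^K\E_0[Q_\chi]-\sqrt{\frac1{2K}\sum_{\chi=1}^K\KL(\P_0\|\P_\chi)} .
\end{equation}

The next lemma supplies the terms of \eqref{eq:rate} that do not involve $M$. Part (ii) adapts the hidden-change argument of \citet{WHL}, and part (iii) is due to \citet{ACFS}. The short proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:easy}
For all $N_0,b\ge1$ there are $(\alpha,b)$-hard priors with
\begin{enumerate}
\item[(i)] noiseless rewards, no change, and $\alpha=2$;
\item[(ii)] noiseless rewards, at most one change, and $\alpha=\lfloor N_0/\lceil4b/K\rceil\rfloor$;
\item[(iii)] Bernoulli rewards, no change, and $\alpha=\frac18\min\{N_0,\sqrt{KN_0}\}$.
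\end{enumerate}
\end{lemma}

Finally, we record some properties of the construction in Section~\ref{sec:env}. The following two are from \citet{DDKP}. First, $X_i$ has one increment for each binary digit $1$ of $i$, so its variance is at most $w^2$. Second, each $k\in[m]$ lies in at most $d$ of the intervals $(p(i),i]$, because these have at most $d$ different lengths and those of equal length are disjoint. Also, if $F$ and $f$ are the distribution function and density of any translate of $U_i$, then
\begin{equation}\label{eq:logistic}
f=\frac{F(1-F)}{w},\qquad |(\log f)'|\le\frac1w,\qquad(\log f)''\ge-\frac1{2w^2}.
\end{equation}

\subsection{Bounding the information in a switch}

Fix a deterministic algorithm. Let $\P_\chi$ be the law of its interaction with the head-start environment given $\chi$. Let $\P_0$ be the law when no arm has a head start, that is, when $\chi=0$ in \eqref{eq:env}. Let $\iota_i$ be the first arm played in period $i$, and let $\iota_0$ be a symbol outside $\{0,\dots,K\}$. For the analysis, we add the variable
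\[
X_i'=X_i-\delta\,\one\{\iota_i=\chi\}
\]
to the transcript just after $\iota_i$ is chosen.

Given the history before period $i$, the \emph{plan} $a_1,\dots,a_h$ is the sequence of arms that the algorithm would play in that period if it saw only zeros. Let $O_i$ be the first round of the period in which it sees a $1$, with $O_i=h+1$ if there is none. The algorithm follows its plan through round $O_i$. Since $\delta\le1$, every arm pays $1$ after round $O_i$. Hence \emph{the actions and rewards of the period are determined by $O_i$ and the earlier history}, in the same way under every $\P_\chi$ and under $\P_0$.

\begin{lemma}\label{lem:info}
If $h\ge\max\{16,d^2\}$ and the algorithm never makes more than $b\ge1$ switches, then
\[
\sum_{\chi=1}^K\KL(\P_0\|\P_\chi)\le\frac{552\,\delta^2b}{h}.
\]
\end{lemma}
\begin{proof}
By the chain rule, it suffices to sum the conditional divergences of the variables $X_i'$ and $O_i$.

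\emph{The variables $X'_i$.} Given the past, $X_i'$ is Gaussian with variance $w^2/d$. Its mean is $X'_{p(i)}$ under $\P_0$ and $X'_{p(i)}+\delta\one\{\iota_{p(i)}=\chi\}-\delta\one\{\iota_i=\chi\}$ under $\P_\chi$. Summed over $\chi$, the divergence is at most $(\delta^2d/w^2)\one\{\iota_i\ne\iota_{p(i)}\}$. If $\iota_i\ne\iota_{p(i)}$, then $\iota_k\ne\iota_{k-1}$ for some $k\in(p(i),i]$. There are at most $b+1$ such $k$, and each lies in at most $d$ of these intervals. The total contribution is therefore at most
\[
\frac{\delta^2d^2(b+1)}{w^2}\le\frac{512\,\delta^2b}{h}.
\]

\emph{The variables $O_i$.} Fix $\chi\in[K]$ and condition on the transcript through $X_i'$. Under both laws, $\zeta'=(h+1)/2+X_i'+U_i$ then has the same logistic density $f$. Put $e_t=\one\{a_t=\chi\}$. Let $u:\mathbb R\to[-\delta,\delta]$ interpolate the values $u(t)=\delta(e_t-e_1)$, $t\in[h]$, linearly, and be constant on each side of $[1,h]$. Since $|u'|\le1/2$, the map $\psi(z)=z+u(z)$ is an increasing bijection.

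Under $\P_0$, $O_i$ is the first $t\in[h]$ with $\zeta'\le t$. Under $\P_\chi$, it is the first $t\in[h]$ with $\psi^{-1}(\zeta')\le t$, and $\psi^{-1}(\zeta')$ has density $f(z+u(z))(1+u'(z))$. By data processing and \eqref{eq:logistic}, the conditional divergence of $O_i$ is at most
\begin{align*}
\int f(z)\log\frac{f(z)}{f(z+u(z))(1+u'(z))}\,dz
&\le\int\Big(-f'u+\frac{fu^2}{4w^2}-f\log(1+u')\Big)\\
&=\int f\Big(\frac{u^2}{4w^2}+u'-\log(1+u')\Big)
\le\int f\Big(\frac{u^2}{4w^2}+(u')^2\Big).
\end{align*}
The equality is an integration by parts. The last step uses $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

Let $\mathcal T=\{t\in\{2,\dots,h\}:e_t\ne e_{t-1}\}$ be the set of planned switches to or from $\chi$. We have $|u'|=\delta$ on $(t-1,t)$ for $t\in\mathcal T$, and $u'=0$ almost everywhere else. Also, $u(z)=0$ unless $z>t-1$ for some $t\in\mathcal T$. By \eqref{eq:logistic}, $\int_{t-1}^tf\le(1-F(t-1))/w$. As $w\ge1$, the divergence is at most
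\[
\delta^2\Big(\frac1{4w^2}+\frac1w\Big)\sum_{t\in\mathcal T}\big(1-F(t-1)\big)\le\frac{20\,\delta^2}{h}\sum_{t\in\mathcal T}\big(1-F(t-1)\big).
\]
Under $\P_0$, the algorithm sees only zeros through round $t-1$ with probability $1-F(t-1)$, and in that case it carries out the planned switch. So the last sum is at most the conditional expected number, under $\P_0$, of actual switches to or from $\chi$ in this period. Each switch involves two arms. Summing over $i$ and $\chi$ thus gives at most $40\delta^2b/h$.
\end{proof}

\subsection{Bounding the regret in the head-start environment}

\begin{lemma}\label{lem:lead}
Let $h\ge\max\{16,d^2\}$ and $\delta=\frac1{140}\min\{1,\sqrt{Kh/b}\}$. Then the head-start prior is $(\delta m/7,\,b)$-hard.
\end{lemma}
\begin{proof}
The transcript does not show which rounds incur regret, so we use an observable proxy. Let $Q_\chi$ be the fraction of periods $i$ in which $2\le O_i\le h$ and the arm played in round $O_i-1$ is not $\chi$.

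Work under $\P_\chi$, and condition on $X_i$ and the history before period $i$. Take $t\in[h-1]$ with $a_t\ne\chi$. If $O_i=t+1$, then $t<\zeta_i\le t+3/2$. If $t<\zeta_i\le t+\delta$, then the algorithm sees only zeros through round $t$ while $\chi$ pays $1$ in round $t$, so that round has regret $1$. The log-density of $\zeta_i$ is $1$-Lipschitz by \eqref{eq:logistic}. Hence the probability of $t<\zeta_i\le t+\delta$ is at least $\frac{2\delta}3e^{-3/2}\ge\delta/7$ times that of $t<\zeta_i\le t+3/2$. Summing over $t$ and $i$ gives
\begin{equation}\label{eq:proxy}
\E_\chi[R_{mh}]\ge\frac{\delta m}7\,\E_\chi[Q_\chi].
\end{equation}

Now consider the truncated algorithm. Under $\P_0$ we have $2\le O_i\le h$ exactly when $1<\zeta_i\le h$. The variance of $\zeta_i$ is at most $(1+\pi^2/3)w^2$, so by Chebyshev's inequality this event has probability at least $3/4$. Therefore
\[
\frac1K\sum_\chi\E_0[Q_\chi]\ge\frac34\Big(1-\frac1K\Big)\ge\frac38 .
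\]
By Lemma~\ref{lem:info}, the square root in \eqref{eq:pinsker} is at most $\sqrt{276}/140<1/8$. Thus $\frac1K\sum_\chi\E_\chi[Q_\chi]\ge1/4$ for the truncated algorithm. For the original algorithm this average is at least $1/4-\E[W_{mh}]/b$, and \eqref{eq:proxy} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q=\lceil(S+1)/3\rceil$, $b=\lceil8B/q\rceil$ and $r=KqN/B$. Then $q-1\le S$ and $2q-1\le\max\{S,1\}\le M$. We apply Lemma~\ref{lem:concat} to several priors and keep the one that gives the largest bound. For the first claim, we need regret of order $\min\{N,r+\sqrt{M'r}\}$.

Take $N_0=\lfloor N/q\rfloor\ge N/(2q)$. Lemma~\ref{lem:easy}(i) gives regret at least $q/4$. Since $\lceil4b/K\rceil\le35\max\{1,B/(Kq)\}$, Lemma~\ref{lem:easy}(ii) gives regret at least $\frac18\big(\min\{N,r\}/70-q\big)$. The larger of the two bounds is $\gtrsim q+\min\{N,r\}$. This suffices if $M'\le\max\{3q,r\}$, because then $\sqrt{M'r}\le\max\{3q,r\}$.

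Suppose now that $M'>\max\{3q,r\}$. Then $r<N$, so $B>q$ and $b\le9B/q$. Choose
\[
m=\Big\lfloor\frac{M'}{3q}\Big\rfloor\ge\frac{M'}{6q},\qquad h=\Big\lfloor\frac N{qm}\Big\rfloor\ge\frac{2N}{M'}\ge2\log_2^2(2N).
\]
Here $N>3$ and $d\le\log_2(2N)$, so $h\ge\max\{16,d^2\}$. The concatenation of $q$ head-start environments has at most $3mq\le M$ changes. By Lemmas~\ref{lem:concat} and~\ref{lem:lead},
\[
\E[R_N]\gtrsim qm\min\{1,\sqrt{Kh/b}\}\gtrsim\min\{M',\sqrt{M'r}\}=\sqrt{M'r}\ge r .
\]
This proves the first claim. For the second, add the prior of Lemma~\ref{lem:easy}(iii), which gives regret $\gtrsim\min\{N,\sqrt{KqN}\}$. \qed

\section{Analysis of \algo{}}

There are at most $2K$ switches inside a block and one between consecutive blocks, so $W_N\le3KT\le3N/H\le B$. Define
\[
\Psi=(S+1)L+\sqrt{(S+1)(KN+LM^\star)} .
\]
Since $L\le6KN/B$ and $R_N\le N$, Theorem~\ref{thm:upper} follows once we show that $\E[R_N]\lesssim\Lambda^5\Psi$. This is clear if $T=0$. We therefore assume $T\ge1$, which implies $N\ge\max\{K,H,8\}$.

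\subsection{Useful lemmas}

For block $j$, let $\Delta_j(a)$ be the average of $c_n(a)$ over its rounds, and let $x_j$ be the average of $\Delta_j(a)$ over $a\in\GOOD_j$. Let $v_j$ be the number of changes of $\mu_n$ inside the block, divided by $L$. Then $v_j\le1$ and $\sum_jv_j\le M^\star/L$. We write $\E_j$ for expectation given all $V_{J,z}$ and everything that happened before block $j$.

\begin{lemma}\label{lem:est}
For all arms $a,a'$ and all $\ell\in\cL$, we have $|Z_j(a,\ell)|\le\Lambda\max\{1,1/\ell\}$ and
\[
\E_j[Z_j(a',\ell)-Z_j(a,\ell)]=\Delta_j(a)-\Delta_j(a'),\qquad
\E_j[Z_j(a,\ell)^2]\le51\Lambda\Big(\Delta_j(a)+x_j+v_j+\frac1\ell\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. Fluctuations of suboptimal arms enter only through the regret terms $\Delta_j(a)$ and $x_j$, which the analysis absorbs. This is why $M^\star$ can replace $M$.

Call $\theta$ \emph{admissible} for $(J,\ell)$ if $\theta\ge\max\{1,\,1/\ell,\,\sqrt{v_J+|J|/\ell}\}$. Admissibility is inherited by subintervals of $J$. Let $\beta=6\Lambda\kappa\lesssim\Lambda^3$.

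\begin{lemma}\label{lem:test}
There is an event $\cE_1$ of probability at least $1-1/N$ on which the following holds for every interval $J$ inside an episode.
\begin{enumerate}
\item[(i)] An arm that is optimal in all rounds of $J$ is not beaten on $J$.
\item[(ii)] If $a'$ has probe length at least $\ell$ throughout $J$ and $\theta$ is admissible for $(J,\ell)$, then $x_J\le4\Lambda(\Delta_J(a')+\beta\theta)$.
\item[(iii)] If, in addition, $a$ has probe length at least $\ell$ throughout $J$ and is not beaten on $J$, then $\Delta_J(a)\le4\Delta_J(a')+3\beta\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $J,a,a',\ell,y$ and define $G_j$ as in \eqref{eq:test}. By Lemma~\ref{lem:est}, $|G_j|\le1/2$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+3x^2$. Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-2e^{-\Lambda}$,
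\begin{equation}\label{eq:conc}
\sum_{j\in J}\big(\E_j[G_j]-3\E_j[G_j^2]\big)-\Lambda\le\sum_{j\in J}(G_j-G_j^2)\le\sum_{j\in J}\E_j[G_j]+\Lambda .
\end{equation}
Let $\cE_1$ be the event that this holds for all choices of $(J,a,a',\ell,y)$. There are at most $2N^6$ choices, so $\cE_1$ fails with probability at most $4N^{-2}\le1/N$. If $a$ is optimal throughout $J$, then $\E_j[G_j]\le0$, and (i) follows.

Next, assume the hypotheses of (iii). We may take $\theta$ to be the least admissible value, which is at most $2N$. Put $y=\lceil\theta\rceil$. Since \eqref{eq:test} fails, \eqref{eq:conc} and Lemma~\ref{lem:est} give
\[
\Delta_J(a)-\Delta_J(a')\le2\Lambda\kappa y+\frac{612\Lambda}{\kappa y}\big(\Delta_J(a)+\Delta_J(a')+x_J+\theta^2\big).
\]
Using $612\Lambda/\kappa\le1/(4\Lambda)$ and $1\le\theta\le y\le2\theta$, we rearrange this to
\begin{equation}\label{eq:raw}
\Delta_J(a)\le2\Delta_J(a')+\frac{x_J}{2\Lambda}+\beta\theta .
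\end{equation}

To prove (ii), let $J(a)$ be the initial part of $J$ on which $a$ belongs to $\GOOD_j$. There $a$ has probe length $H\ge\ell$, and it is not beaten on $J(a)$ with its last block removed. Applying \eqref{eq:raw} to that interval gives
\[
\Delta_{J(a)}(a)\le1+2\Delta_J(a')+\frac{x_J}{2\Lambda}+\beta\theta .
\]
Order the arms by decreasing $|J(a)|$. While the $k$th arm is in $\GOOD_j$, this set has at least $k$ elements. Hence $x_J$ is at most $\sum_{k\le K}1/k\le\Lambda$ times the right-hand side above, which yields (ii). Substituting (ii) into \eqref{eq:raw} yields (iii).
\end{proof}

\subsection{Preliminaries to the proof of Theorem~\ref{thm:upper}}

Fix a sequence $(a_n^*)$ of optimal arms with $S$ changes. By Lemma~\ref{lem:test}(i), on $\cE_1$ an episode in which all arms are beaten contains one of these changes. So there are at most $S+1$ episodes. Let $E_s$ be the set of blocks of episode $s$, and let $a_s^g$ be an arm that belongs to $\GOOD_j$ for all $j\in E_s$.

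The number $\theta(J)=\sqrt{1+v_J+|J|/H}$ is admissible for $(J,H)$. For any $k\ge1$ and any family of at most $k(S+1)$ disjoint intervals, the Cauchy--Schwarz inequality and $L^2T/H\le KN$ give
\begin{equation}\label{eq:cs}
L\sum_J\theta(J)\le k\Psi .
\end{equation}

A given round of block $j$ belongs to the probe of $a$ with conditional probability at most $\ell_j(a)/L$. The conditional expected regret of the block is therefore at most $Lx_j+\sum_a\ell_j(a)\Delta_j(a)$. The arms in $\GOOD_j$ contribute at most $Lx_j$ to the sum. Thus
\begin{equation}\label{eq:decomp}
\E[R_N]\le L+\E\big[2R^{(1)}+R^{(2)}\big],\qquad
R^{(1)}=L\sum_jx_j,\qquad R^{(2)}=\sum_j\sum_{a\notin\GOOD_j}\ell_j(a)\Delta_j(a).
\end{equation}
Both $R^{(1)}$ and $R^{(2)}$ are at most $N$. We bound them in terms of $R^{(3)}=L\sum_s\Delta_{E_s}(a_s^g)$.

\subsection{Bounding $R^{(1)}$ and $R^{(2)}$}

\begin{lemma}\label{lem:R12}
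There is a random variable $\Xi\ge0$ with $\E[\Xi]\le2\Lambda^2\Psi$ such that, on $\cE_1$,
\[
R^{(1)}\le4\Lambda\big(R^{(3)}+\beta\Psi\big),\qquad R^{(2)}\le4\Lambda R^{(3)}+4\beta\,\Xi .
\]
\end{lemma}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:test}(ii) with $J=E_s$, $a'=a_s^g$ and $\ell=H$, and sum over $s$ using \eqref{eq:cs}.

For the second, consider a replay $(J,z)$ launched in episode $s$. The value $z+\sqrt{v_J}$ is admissible for $(J,\ell_{J,z})$, because $|J|/\ell_{J,z}=z^2$ and $1/\ell_{J,z}\le z$. Each arm $a$ is active on an initial part $J(a)$ of $J\cap E_s$, and is not beaten on $J(a)$ with its last block removed. Lemma~\ref{lem:test}(iii) with $a'=a_s^g$ gives
\[
\sum_a\ell_{J,z}\Delta_{J(a)}(a)\le4K\ell_{J,z}\,\Delta_{J\cap E_s}(a_s^g)+4\beta K\ell_{J,z}\big(z+\sqrt{v_J}\big).
\]
The sum of the left-hand side over the launched replays is at least $R^{(2)}$.

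For a fixed block, the sum of $K\ell_{J,z}$ over all replays containing it is at most $2L(\log_2N+1)\le\Lambda L$. So the first terms on the right add up to at most $4\Lambda R^{(3)}$. Since $s\le S+1$, the second terms add up to at most $4\beta\,\Xi$, where
\[
\Xi=\sum_{(J,z)}\one\{V_{J,z}\le\rho_{S+1}z\}\,K\ell_{J,z}\big(z+\sqrt{v_J}\big).
\]
There are at most $\Lambda^2$ values of $(|J|,z)$, and for each value the intervals $J$ are disjoint. Hence
\[
\E[\Xi]\le\rho_{S+1}K\sum_{(J,z)}\Big(|J|+\sqrt{H|J|v_J}\Big)
\le\Lambda^2\rho_{S+1}K\Big(T+\sqrt{TM^\star/K}\Big)\le2\Lambda^2\Psi. \qedhere
\]
\end{proof}

\subsection{Bounding $R^{(3)}$, the regret of the surviving arms}

\begin{lemma}\label{lem:R3}
There is an event $\cE_2$ of probability at least $1-1/N$ such that $R^{(3)}\le66\beta\Lambda\Psi$ on $\cE_1\cap\cE_2$.
\end{lemma}
\begin{proof}
Let $E$ be any interval of blocks, and let $S_E$ be the number of changes of $a_n^*$ inside it. Discard the blocks that contain a change, and cut $E$ at the remaining changes. This leaves at most $S_E+1$ intervals, each a disjoint union of at most $\Lambda$ dyadic intervals. Fix such a decomposition and call the resulting family $\cD(E)$. On each of its members, $a_n^*$ is constant.

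Call $J\in\cD(E)$ \emph{costly} for arm $a$ if $\Delta_J(a)>16\beta\theta(J)$. In that case, let $z_J$ be the largest power of two not exceeding $\Delta_J(a)/(8\beta)$. Then $\theta(J)<z_J\le|J|$. Consequently $(J,z_J)$ is a replay, and $2z_J$ is admissible for $(J,\ell_{J,z_J})$.

For fixed $(E,a,s)$, the costly intervals and the numbers $z_J$ depend only on the environment. If $\rho_s\sum_{J\text{ costly}}z_J>\Lambda$, then with probability at least $1-e^{-\Lambda}$ some costly $J$ has $V_{J,z_J}\le\rho_sz_J$. Let $\cE_2$ be the event that this implication holds for all $(E,a,s)$ with $s\le N$. There are at most $N^4$ such triples, so $\P(\cE_2)\ge1-1/N$.

Now work on $\cE_1\cap\cE_2$. Let $E$ be $E_s$ with its last block removed, and take $a=a_s^g$. Suppose that $(J,z_J)$ is launched for some costly $J$. By Lemma~\ref{lem:test}(i), the arm that is optimal on $J$ stays active throughout $J$. The arm $a_s^g$ has probe length $H$ and is not beaten on $J$. Lemma~\ref{lem:test}(iii) then gives
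\[
\Delta_J(a_s^g)\le6\beta z_J\le\tfrac34\Delta_J(a_s^g),
\]
a contradiction. So no such replay is launched, and $\sum_{J\text{ costly}}z_J\le\Lambda/\rho_s$ by the definition of $\cE_2$. Since $\Delta_J(a_s^g)\le16\beta z_J$ for costly $J$, we obtain
\[
\Delta_{E_s}(a_s^g)\le1+S_E+16\beta\sum_{J\in\cD(E)}\theta(J)+\frac{16\beta\Lambda}{\rho_s}.
\]

Multiply by $L$ and sum over the episodes. The terms $1+S_E$ sum to at most $2(S+1)$. The families $\cD(E)$ together contain at most $2\Lambda(S+1)$ disjoint intervals, so \eqref{eq:cs} applies with $k=2\Lambda$. Finally, $\sum_{s\le S+1}L/\rho_s\le2\sqrt{K(S+1)N}\le2\Psi$. The total is at most $(2+64\beta\Lambda)\Psi$.
\end{proof}

The complement of $\cE_1\cap\cE_2$ contributes at most $6$ to \eqref{eq:decomp}. Lemmas~\ref{lem:R12} and~\ref{lem:R3} therefore give $\E[R_N]\lesssim\beta\Lambda^2\Psi\lesssim\Lambda^5\Psi$, which proves Theorem~\ref{thm:upper}.

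\section{Conclusions}

We have determined, up to logarithmic factors, how many arm switches the $\widetilde O(\sqrt{K(S+1)N})$ guarantee of \citet{AGL} requires, and what regret is possible with fewer. The two kinds of harmless change behave differently. Changes to suboptimal arms are free, while changes to the optimal mean cost about one switch each in the worst case, even without noise. We have not optimized the logarithmic factor in Theorem~\ref{thm:upper}. Also, although \algo{} needs neither $S$ nor $M$ for a given budget, Corollary~\ref{cor}(ii) uses both to choose that budget, and we leave open whether this can be avoided.

\appendix
\section{Auxiliary proofs}\label{app}

We begin with the standard guarantee of the forecaster.

\begin{lemma}\label{lem:forecast}
Let $N\ge8$ and $k\le N$. Let $y_1,\dots,y_k\in[0,1]$ be independent with means $g_1,\dots,g_k$. For every $f\in[0,1]^k$ with $p$ changes,
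\[
\E\sum_{t=1}^k\big(\phi(y_1,\dots,y_{t-1})-g_t\big)^2\le\sum_{t=1}^k(f_t-g_t)^2+(p+1)\Lambda .
\]
\end{lemma}
\begin{proof}
Round $f$ to the grid to get $f'$, which has at most $p$ changes. This raises the total squared loss by at most $1$. The Markov chain follows $f'$ with probability $\pi\ge e^{-1}(N+1)^{-(2p+1)}$. For $y\in[0,1]$, the function $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. Jensen's inequality and telescoping therefore give
\[
\exp\Big(-\frac12\sum_t\big(\phi(y_1,\dots,y_{t-1})-y_t\big)^2\Big)\ge\pi\exp\Big(-\frac12\sum_t(f'_t-y_t)^2\Big).
\]
So the squared loss of $\phi$ exceeds that of $f$ by at most $3+(4p+2)\log(N+1)\le(p+1)\Lambda$. Take expectations and subtract $\sum_t\mathrm{Var}(y_t)$ from both losses.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For $\ell\ge1$ we have $|Z_j(a,\ell)|\le1+\sum_{t\le\ell}1/t\le\Lambda$. For $\ell<1$ we have $|Z_j(a,\ell)|\le1/\ell$.

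The round $\tau_a$ is uniform on the block and independent of $I$ and the rewards. In particular, $\E_j[\widehat b_a]$ does not depend on $a$. In each cell, exchanging the order of summation in \eqref{eq:Z} gives $\sum_u\widehat g_u=\sum_ty_t$. Hence $\E_j[Z_j(a,\ell)]$ equals the block average of $g_n(a)$ minus $\E_j[\widehat b_a]$. The same holds for $\ell<1$, since $\omega_a$ is independent of everything else. This proves the identity.

If $\ell<1$, the second moment is at most $1/\ell$. Let $\ell\ge1$, and consider a cell in which $\mu_n$ changes $p$ times. Index its rounds by $[\ell]$ and write $g_t$ for the means of $a$. Then
\[
\widehat g_u-g_u=(\phi_u-g_u)+\sum_{t\ge u}\frac{g_t-\phi_t}t+\sum_{t\ge u}\frac{y_t-g_t}t .
\]
The map $x\mapsto(\sum_{t\ge u}x_t/t)_u$ is the adjoint of the running-average operator, so its Euclidean operator norm is at most $2$ by Hardy's inequality. The variances of the last term sum over $u$ to at most $\frac14\sum_{t\le\ell}1/t\le\Lambda/4$. Apply Lemma~\ref{lem:forecast} in reversed time with $f=\mu$, noting that $(\mu_t-g_t)^2\le c_t(a)$. This gives
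\[
\sum_u\E(\widehat g_u-g_u)^2\le15\sum_t\E(\phi_t-g_t)^2+\Lambda\le15\sum_tc_t(a)+16(p+1)\Lambda .
\]
Summing over the cells and dividing by $L$, we find
\[
\E_j\big(\widehat g_u-g_{\tau_a}(a)\big)^2\le15\Delta_j(a)+16\Lambda(v_j+1/\ell).
\]
In the same way, Lemma~\ref{lem:forecast} applied to the incumbent in each slot gives
\[
\E_j\big(\widehat b_a-g_{\tau_a}(I)\big)^2\le x_j+\Lambda(v_j+1/H).
\]
Finally, $\E_j(g_{\tau_a}(a)-g_{\tau_a}(I))^2\le\Delta_j(a)+x_j$. The second moment of $Z_j(a,\ell)$ is at most three times the sum of these three bounds, and $1/H\le1/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
In each case $\chi$ is uniform on $[K]$.

(i) Let $\chi$ pay $1$ and all other arms pay $0$. The first round has expected regret at least $1/2$.

(ii) Let $k=\lceil4b/K\rceil$. We may assume $\alpha\ge1$. Take $k$ disjoint windows of $\alpha$ consecutive rounds and choose one uniformly, independently of $\chi$. All rewards are $0$, except that $\chi$ pays $1$ from the start of the chosen window onwards. When it sees only zeros, the truncated algorithm plays at most $k+b\le\frac34Kk$ of the $Kk$ pairs of an arm and a window. With probability at least $1/4$ the chosen pair is not among them. The truncated algorithm then misses $\chi$ throughout the window and has regret at least $\alpha$. For the original algorithm, this happens with probability at least $1/4-\E[W_{N_0}]/b$.

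(iii) Let $\epsilon=\alpha/N_0\le1/8$. Give $\chi$ mean $1/2+\epsilon$ and the other arms mean $1/2$, and let $\P_0$ give all arms mean $1/2$. Each pull of $\chi$ contributes at most $5\epsilon^2$ to $\KL(\P_0\|\P_\chi)$, so the divergences sum to at most $5\epsilon^2N_0\le5K/64$. By \eqref{eq:pinsker}, the expected fraction of rounds in which $\chi$ is not played is at least $1/2-\sqrt{5/128}\ge1/4$. The expected regret is thus at least $\alpha/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $B>0$ be any upper bound on the expected number of switches in noiseless environments of the class. Since $C\sqrt P<cN$, Theorem~\ref{thm:lower} forces $c(\sqrt{PM'/B}+P/B)\le C\sqrt P$, which gives both lower bounds on $B$. The converse follows from Theorem~\ref{thm:upper}, since $\Phi(S,M^\star,B)\lesssim\sqrt P$ for the stated budgets.

(ii) Let $F=\sqrt{(1+\gamma)P}+(\gamma PM)^{1/3}$. For the lower bound, take $B=F/\gamma$. Under the prior of Theorem~\ref{thm:lower}, every algorithm has expected cost at least $\min\{F,c\,\Phi(S,M',B)\}$. One of $\sqrt P$, $\sqrt{\gamma P}$ and $(\gamma PM)^{1/3}$ is at least $F/3$, so $\Phi(S,M,B)\ge\min\{N,F/9\}$. Replacing $M$ by $M'$ loses at most a factor $\log_2(2N)$.

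For the upper bound, play a fixed arm if $F\ge N$. Otherwise $\gamma\le F^2/P\le F$, so $B=\min\{N,F/\gamma\}$ lies in $[1,N]$. For this budget, $\gamma B\le F$ and $\Phi(S,M,B)\lesssim F$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\end{document}
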